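# STRUCTURE IDENTIFICATION IN HIGH-DIMENSIONAL PARTIALLY LINEAR ADDITIVE MODELS: A PROOF BY ONE PROJECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Lian, Liang and Ruppert (2015) showed that a doubly penalized spline estimator detects the zero and the linear components of a sparse additive model. We give a short proof based on one comparison: projecting a fit onto the true model strictly lowers the penalized criterion. No subdifferential, dual certificate, or preliminary convergence rate is needed. We assume a bounded number of smooth nonzero components, regular covariate densities, sub-Gaussian errors, and sufficiently separated penalty weights. Our condition on the weights takes its usual form when $K\log p=O(n)$, with $K$ the spline dimension, and the penalties are of order $\sqrt K$ times the corresponding $L_2$ distances. Two examples show that the usual form can fail if either proviso is deleted. Convergence rates follow, as does asymptotic normality of the slopes under further conditions.

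*Key words and phrases:* Adaptive group lasso, exact penalty, oracle property, polynomial splines, structure identification consistency.

## 1. Introduction

Suppose that $(Y_i,X_i)$, $i=1,\ldots,n$, is a random sample from the additive model

$$Y=\mu+\sum_{j=1}^p f_{0j}(X_j)+\epsilon,\qquad X\in[0,1]^p,\quad Ef_{0j}(X_j)=0. \tag{1.1}$$

The dimension $p$ may grow with $n$. The components are nonlinear for $j\le p_1$, linear with slopes $\beta_{0j}$ for $p_1<j\le s$, and zero for $j>s$. The number $s$ is bounded, and the partition is unknown.

Lian, Liang and Ruppert (2015), henceforth LLR, estimate the partition with two adaptive group penalties. Their Theorem 1 states that, with probability tending to one, the linear components are fitted as exactly linear and the zero components as exactly zero. Our purpose is to prove this more simply.

The idea is to take any candidate fit and regress its fitted values on the true model. The loss, and the penalties that are active in the true model, rise by at most a small multiple of the candidate's distance from that model. The other penalties, which were at least a large multiple of the same distance, drop to zero. A candidate outside the true model is therefore never optimal.

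LLR list their assumptions in an online supplement that we were unable to consult. We state ours in full, modelling the regularity conditions on Lian (2011) and the condition on the weights on Lian (2010). Section 2.3 explains how they correspond to the published text of LLR.

Section 2.1 reviews earlier arguments, and Section 2.2 states the results. Section 3 has two examples that delimit the condition on the weights. The regularity conditions and the proofs of the theorems are in the Appendix.

## 2. Doubly Penalized Spline Estimation

### 2.1. Related arguments

For fixed $p$, linear components were identified by Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012). For large $p$, Huang, Horowitz and Wei (2010) treated variable selection, and Li, Wang and Nettleton (2019) studied a related estimator with three penalties.

LLR base their proof on a regularized oracle estimator and convex analysis. The same plan appears in Lian (2010) for varying coefficient models. One solves the penalized problem within the true model, derives a rate for that solution, and uses the rate to verify the subgradient conditions of the full problem. This is the primal-dual witness method of Wainwright (2009); see Lee, Sun and Taylor (2015) for a general version. Another route, that of Fan and Li (2001), compares a candidate with its truncation. It requires a prior bound on the estimation error.

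Projection removes the need for that bound, because the error within the true model cancels from the comparison. The ingredients have precedents. Regressing inactive variables on active ones underlies the exact recovery condition of Tropp (2004) and the irrepresentable condition of Zhao and Yu (2006). That a steep enough distance penalty enforces a constraint is the exact penalty principle (Clarke (1983)). Our contribution is to combine them into a direct proof for the doubly penalized estimator.

### 2.2. Estimator and main results

Let $\mathcal S$ be the space of splines of fixed order $q\ge2$ on $[0,1]$ with $K'$ equally spaced interior knots. Put

$$\mathcal S_j=\Big\{g\in\mathcal S:\sum_i g(X_{ij})=0\Big\}.$$

This space has dimension $K=K'+q-1$. Let $\mathcal L_j$ be its subspace of multiples of $x-\bar X_j$.

If $g\in\mathcal S_j$ has coefficient vector $b$ in a chosen basis, write $\|g\|_{A_j}=(b^TA_jb)^{1/2}$ and $\|g\|_{D_j}=(b^TD_jb)^{1/2}$. As in LLR, the first is a norm and the second is a seminorm with null space $\mathcal L_j$. We write $\|g\|_2$ for the $L_2[0,1]$ norm and set $\|g\|_*=\min_a\|g-a\|_2$, the minimum being over constants. This is a norm on $\mathcal S_j$. Euclidean and Frobenius norms are denoted by $|\cdot|$. On $\mathbb R^n$ we use $\langle y,z\rangle_n=y^Tz/n$, with norm $\|\cdot\|_n$.

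For $g=(g_1,\ldots,g_p)\in\prod_j\mathcal S_j$, let $Z_jg_j=(g_j(X_{ij}))_{i\le n}$ and $Zg=\sum_jZ_jg_j$. From now on $Y$ is the vector of centered responses. The LLR estimator $\hat f$ minimizes

$$Q(g)=\frac12\|Y-Zg\|_n^2+\lambda_1\sum_{j=1}^pw_{1j}\|g_j\|_{A_j}+\lambda_2\sum_{j=1}^pw_{2j}\|g_j\|_{D_j}. \tag{2.1}$$

The weights take values in $[0,\infty]$, with $\infty\cdot0=0$. They may depend on the data in any way.

Two numbers summarize the penalties. Let $\rho$ be the smallest and $\tau$ the largest number in $[0,\infty]$ such that, for all $g\in\mathcal S_j$,

$$\lambda_1w_{1j}\|g\|_{A_j}\le\rho\|g\|_*\quad(j\le s),\qquad \lambda_2w_{2j}\|g\|_{D_j}\le\rho\|g\|_*\quad(j\le p_1), \tag{2.2}$$

$$\lambda_1w_{1j}\|g\|_{A_j}\ge\tau\|g\|_*\quad(j>s),\qquad \lambda_2w_{2j}\|g\|_{D_j}\ge\tau\min_{l\in\mathcal L_j}\|g-l\|_*\quad(p_1<j\le s). \tag{2.3}$$

With $d$ the smoothness of the nonlinear components, put

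$$r_n=\sqrt{\frac{K+\log p}{n}}+K^{-d},\qquad \gamma_n=\sqrt{1+\frac{K\log p}{n}}.$$

Our condition on the weights is that $\rho$ is finite with probability tending to one and

$$\gamma_n(r_n+\rho)=o_p(\tau). \tag{2.4}$$

**Theorem 1** (Structure identification). *Assume (C1)–(C3) of the Appendix and (2.4), and let $K\to\infty$ with $K\log K/n\to0$. With probability tending to one, (2.1) has a unique minimizer $\hat f$, and*

$$\|\hat f_j\|_{D_j}=0\quad(p_1<j\le s),\qquad \hat f_j=0\quad(s<j\le p).$$

**Theorem 2** (Convergence rates). *Under the assumptions of Theorem 1,*

$$\sum_{j=1}^s\|\hat f_j-f_{0j}\|_2^2=O_p\Big(\frac Kn+K^{-2d}+\rho^2\Big).$$

Suppose in addition that $\rho=o_p(1)$, that the slopes stay away from zero, and that the nonlinear components stay away from the affine functions in $L_2$. The two theorems then show that all three types of component are classified correctly with probability tending to one.

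Let $\hat\beta$ be the vector of slopes of $\hat f_j$, $p_1<j\le s$.

**Theorem 3** (Linear coefficients). *Add (C4) and $\sqrt nK^{-2d}\to0$ to the assumptions of Theorem 1. Then $|\hat\beta-\beta_0|^2=O_p(n^{-1}+\rho^2)$. If also $\sqrt n\rho=o_p(1)$, then $\sqrt n(\hat\beta-\beta_0)\to N(0,\sigma^2\Xi^{-1})$ in distribution.*

### 2.3. The condition on the weights

LLR calculate on a scale where coefficient norms are of order $\sqrt K$ times function norms; see their Proposition 1(ii) and Section 2.3. We express this scale as

$$\|g\|_{A_j}\asymp\sqrt K\|g\|_*,\qquad \|g\|_{D_j}\asymp\sqrt K\min_{l\in\mathcal L_j}\|g-l\|_*, \tag{2.5}$$

uniformly in $j$ and $g\in\mathcal S_j$. It holds if the basis satisfies $|b|\asymp\sqrt K\|g\|_*$ and the nonzero eigenvalues of $A_j$ and $D_j$ lie between two positive constants.

Let $w_1^0=(w_{1j})_{j\le s}$, $w_2^0=(w_{2j})_{j\le p_1}$, and

$$\omega=\min\Big\{\min_{j>s}\lambda_1w_{1j},\ \min_{p_1<j\le s}\lambda_2w_{2j}\Big\}.$$

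**Corollary 1.** *Suppose that (2.5) holds and $K\log p=O(n)$. Then Theorems 1–3 hold with $\rho^2$ replaced by $K(\lambda_1^2|w_1^0|^2+\lambda_2^2|w_2^0|^2)$, and with (2.4) replaced by*

$$\sqrt{\frac nK}\Big\{\sqrt{\log(pK)}+\sqrt{K+\frac n{K^{2d}}}+\sqrt{nK}\big(\lambda_1|w_1^0|+\lambda_2|w_2^0|\big)\Big\}=o_p(n\omega). \tag{2.6}$$

Indeed, in this case $\gamma_n=O(1)$, $\tau\asymp\sqrt K\omega$, and $\rho\asymp\sqrt K(\lambda_1|w_1^0|+\lambda_2|w_2^0|)$. Up to constants, (2.6) is then (2.4) multiplied by $n/\sqrt K$.

The conclusions of Corollary 1 are those of Theorems 1–3 of LLR. Condition (2.6) is (c11)–(c12) of Lian (2010) for bounded $s$, read uniformly in $j$, except that we require nothing of $w_{2j}$ for $j>s$.

It also reproduces the calculation in Section 2.3 of LLR. There $K\asymp n^{1/(2d+1)}$, $K\log p=o(n)$, and $\lambda_1=\lambda_2=O(\sqrt{K/n})$. The small weights are $O_p(K^{-1/2})$, and the large ones are at least of order $\sqrt n/\{K\sqrt{\log(pK)}\}$. Substitution in (2.6) gives the requirement

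$$\lambda_1=\lambda_2\gg\frac{\sqrt K\log(pK)+K\sqrt{\log(pK)}}{n},$$

which is exactly the one LLR obtain from their assumption (c7).

Theorems 1–3 do not themselves require (2.5). For example, take $q\ge3$ and the integral penalties $\|g\|_{A_j}=\|g\|_2$ and $\|g\|_{D_j}=\|g''\|_2$. Poincaré's inequality gives $\tau\ge c\omega$. The bound (A.7) below and Markov's inequality for polynomials give $\rho=O_p(\lambda_1|w_1^0|+K^2\lambda_2|w_2^0|)$.

## 3. Two Examples

The examples show that neither proviso of Corollary 1 can simply be deleted. They are not used in the proofs. In both, (C1)–(C3) and (2.6) hold, $K\to\infty$, and $K\log K/n\to0$. We write $B_1,\ldots,B_{K+1}$ for the B-splines with repeated boundary knots.

### 3.1. Very large $p$

Let $s=0$ and $p=K^{2n}$. Take independent uniform covariates, and errors equal to $\pm1$ with equal probability. Let (2.5) hold with equality, and set $\lambda_1w_{1j}=\lambda_2w_{2j}=K^{-1/4}$. The left side of (2.6) is $O(n\sqrt{\log K/K})$, so (2.6) holds.

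For large $K$, the function $B_1$ vanishes on $[1/2,1]$ and is at least $1/2$ on an interval $J$ of length $c/K$. Consider the event that $X_{ij}\in J$ for all $i$ with $\epsilon_i=1$, and $X_{ij}\ge1/2$ for all other $i$. Given the errors, these events are independent over $j$, each with probability at least $(c/K)^n$. One of them therefore occurs with probability tending to one.

For that $j$, let $g_j$ be $B_1$ minus its sample mean. Then $\langle Y,Z_jg_j\rangle_n\ge1/4-o_p(1)$, while the penalty on $g_j$ is $O(K^{-1/4})$. A small positive multiple of $g_j$ improves on zero, so identification fails.

### 3.2. A basis that violates (2.5)

Use the empirically centered $B_1,\ldots,B_K$ as the basis, as LLR do. Let $A_j=I$, and let $D_j$ be the orthogonal projection matrix with the required null space. The vector $b=(1,\ldots,1)^T$ represents the centered version of $-B_{K+1}$. It has $|b|=\sqrt K$ but $\sqrt K\|g\|_*\asymp1$, so (2.5) fails.

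Take $p=2$, $s=p_1=1$, $f_{01}(x)=x^2-1/3$, $q=4$, $d=2$, $K\asymp n^{1/5}$, and standard normal errors. Let $X_1$ be uniform and $X_2=1-X_1+n^{-2}\eta\pmod 1$. Here $\eta$ is independent of $X_1$ and has a continuous density on $\mathbb R$ that vanishes outside $[-1,1]$. Condition (2.6) holds for

$$\lambda_1w_{11}=n^{-1/2},\qquad w_{21}=0,\qquad \lambda_1w_{12}=\lambda_2w_{22}=K^{1/4}n^{-1/2}.$$

Let $g_1$, with coefficients $b$, minimize $Q$ subject to $g_2=0$. Stability of the uncentered B-spline basis (de Boor (2001)) and (A.5) below give $\rho=O(K/\sqrt n)$. The proof of Theorem 2 applies to this constrained minimizer without (2.4). Together with (A.5), it gives

$$\sup|g_1-f_{01}|=O_p(K^{3/2}/\sqrt n)=o_p(1).$$

Thus $\sum_{k\le K}b_kB_k=g_1-g_1(1)$ tends uniformly to $x^2-1$ in probability. Stability gives $\max_k|b_k|\le C$ with probability tending to one. Integration then gives $K^{-1}\sum_kb_k\to-2/3$ in probability.

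Now add $t(1,\ldots,1)^T$ to $b$, and give $g_2$ the coefficients $t(1,0,\ldots,0)^T$. With probability tending to one, the reduction modulo 1 affects no observation. Since $B_1(1-x)=B_{K+1}(x)$, the fitted values then move by $O(tKn^{-2})$. The right derivative of $Q$ at $t=0$ is at most

$$O_p(Kn^{-2})-cK^{1/2}n^{-1/2}+2K^{1/4}n^{-1/2}.$$

This is negative with probability tending to one, and then no minimizer has $\hat f_2=0$.

## 4. Conclusion and Discussion

Under (C1)–(C3), (2.4), and the stated growth of $K$, structure identification reduces to the single inequality (A.4). Probability enters only through standard bounds on the design and the noise. These bounds do not involve the weights, which is why the weights may depend on the data arbitrarily. The convergence rate of the penalized estimator is a consequence of identification and plays no part in proving it. We have not considered the selection of $\lambda_1$ and $\lambda_2$ by extended BIC, the subject of Theorem 4 of LLR.

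## Appendix: Assumptions and Proofs

### A.1. Assumptions

The constants below, including the modulus of continuity in (C1), do not depend on $n$ or $j$.

**(C1)** The marginal densities of the $X_j$ lie between two positive constants on $[0,1]$. The joint density of $(X_1,\ldots,X_s)$ on $[0,1]^s$ is either continuous or bounded away from zero.

**(C2)** The errors are independent of the covariates, have mean zero and variance $\sigma^2$, and satisfy $E\exp(t\epsilon)\le\exp(\alpha^2t^2/2)$ for all $t$.

**(C3)** The number $s$ and the functions $f_{0j}$ are bounded. For $j\le p_1$, $f_{0j}$ lies in a fixed Hölder ball of order $d$, where $1/2<d\le q$.

The last condition is needed only for Theorem 3. Let $X^{(2)}=(X_{p_1+1},\ldots,X_s)^T$. Let $h$ be its coordinatewise $L_2$ projection onto the functions $a+\sum_{j\le p_1}g_j(X_j)$.

**(C4)** The numbers $p_1,s$ and the law of $(X_1,\ldots,X_s,\epsilon)$ do not depend on $n$. The additive components of $h$ are Hölder of order $d$, and $\Xi=E(X^{(2)}-h)(X^{(2)}-h)^T$ is positive definite.

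### A.2. Proof of Theorem 1

The true model is the linear space

$$M=\{g:\ g_j\in\mathcal L_j\text{ for }p_1<j\le s,\ \ g_j=0\text{ for }j>s\}.$$

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $ZM$, and let $e=(I-\Pi)Y$. The following bounds involve neither the penalties nor $\hat f$. They are proved in Section A.3.

**Lemma 1.** *Assume (C1)–(C3), $K\to\infty$, and $K\log K/n\to0$. There is a constant $C_0$ such that, with probability tending to one, for all $g\in\prod_j\mathcal S_j$,*

$$\sum_{j\le s}\|g_j\|_2\le C_0\Big\|\sum_{j\le s}Z_jg_j\Big\|_n, \tag{A.1}$$

$$\|Z_jg_j\|_n\le C_0\gamma_n\|g_j\|_*\qquad(j\le p), \tag{A.2}$$

$$|\langle e,Z_jg_j\rangle_n|\le C_0r_n\|Z_jg_j\|_n\qquad(j\le p). \tag{A.3}$$

Work on this event, with $\rho<\infty$. Split the penalty in (2.1) as $R+T$, where $R$ collects the terms listed in (2.2). Then $R$ is a seminorm with $R(g)\le2\rho\sum_{j\le s}\|g_j\|_*$, and $T$ vanishes on $M$.

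Take any $g\notin M$. Write $g=m+u$, with $m\in M$ chosen to minimize $U=\sum_j\|u_j\|_*$, so that $U>0$. Choose $v\in M$ with $Zv=\Pi Zu$, and put

$$g'=m+v\in M.$$

Thus $Zg'=\Pi Zg$. We compare the three parts of $Q$ at $g$ and at $g'$.

*The penalty $T$.* By (2.3), $T(g)\ge\tau U$, whereas $T(g')=0$.

*The loss.* The residuals $Y-Zg$ and $Y-Zg'$ have the same projection onto $ZM$. Their components orthogonal to $ZM$ are $e-(I-\Pi)Zu$ and $e$. By (A.2) and (A.3),

$$\tfrac12\|Y-Zg\|_n^2-\tfrac12\|Y-Zg'\|_n^2\ \ge\ -\langle e,Zu\rangle_n\ \ge\ -C_0^2\gamma_nr_nU.$$

*The penalty $R$.* By (A.1) and (A.2),

$$\sum_{j\le s}\|v_j\|_*\le C_0\|Zv\|_n\le C_0\|Zu\|_n\le C_0^2\gamma_nU.$$

Hence $R(g')-R(g)\le R(v)+R(u)\le2\rho(C_0^2\gamma_n+1)U$.

Adding the three bounds gives

$$Q(g)-Q(g')\ \ge\ \big\{\tau-C_0^2\gamma_nr_n-2\rho(C_0^2\gamma_n+1)\big\}\,U. \tag{A.4}$$

The factor in braces does not depend on $g$, and by (2.4) it is positive with probability tending to one. Every point outside $M$ is then strictly worse than some point of $M$. On $M$, the function $Q$ is continuous, and it is strictly convex and coercive by (A.1). Its unique minimizer over $M$ is therefore the unique global minimizer. ∎

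### A.3. Proof of Lemma 1

We use three standard facts.

First, for $f$ in a fixed Hölder ball of order $d\le q$, some spline in $\mathcal S$ is within $CK^{-d}$ of $f$ in the supremum norm (de Boor (2001, Chapter XII)).

Second, equivalence of norms on polynomials of degree less than $q$, applied on each knot interval, gives

$$\sup g^2\le CK\|g\|_2^2\qquad(g\in\mathcal S). \tag{A.5}$$

Third, let $\mathcal F$ be an $N$-dimensional space of functions with $\sup G^2\le L\,EG(X)^2$ for all $G\in\mathcal F$. Write $\|G\|_n^2=n^{-1}\sum_iG(X_i)^2$. Then, for $t\ge8$,

$$P\Big(\inf_{G\ne0}\frac{\|G\|_n^2}{EG^2}\le\frac12\Big)\le N\exp\Big(-\frac n{8L}\Big),\qquad P\Big(\sup_{G\ne0}\frac{\|G\|_n^2}{EG^2}\ge t\Big)\le N\exp\Big(-\frac{tn}L\Big).$$

These are the matrix Chernoff bounds (Tropp (2012, Theorem 1.1)) for $\sum_i\phi(X_i)\phi(X_i)^T$, where $\phi$ is an orthonormal basis of $\mathcal F$ under the law of $X$.

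Below, $g^\circ=g-\int_0^1g$, so that $\|g^\circ\|_2=\|g\|_*$.

*Proof of (A.1).* We begin with a version of an inequality of Stone (1985). For $G=a+\sum_{j\le s}g_j$ with $g_j\in\mathcal S$,

$$\|g_j\|_*^2\le C\,EG^2. \tag{A.6}$$

Under the uniform law on a cube, the variance of $G$ is the sum of the variances of the $g_j$. This proves (A.6) when the joint density is bounded below.

Suppose instead that it is continuous, and let $c$ be the lower bound on the marginals. Fix an integer $k\ge2$ such that the density varies by at most $c/2$ on cubes of side $2/k$. Put $I_l=[(l-1)/k,(l+1)/k]$ for $1\le l<k$. The density is at least $c$ at some point with $x_j\in I_l$. It is thus at least $c/2$ on some cube whose $j$th side is $I_l$. The variance identity on that cube gives

$$\int_{I_l}(g_j-a_l)^2\le C\,EG^2,$$

where $a_l$ is the average of $g_j$ over $I_l$. Consecutive intervals overlap in length $1/k$, so $(a_l-a_{l+1})^2\le C\,EG^2$. Since $k$ is fixed, $\|g_j-a_1\|_2^2\le C\,EG^2$, which proves (A.6).

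Now write $G=a'+\sum_jg_j^\circ$. By (A.6) and the upper bound on the marginals, $a'^2\le C\,EG^2$. Then (A.5) gives $\sup G^2\le CK\,EG^2$. Apply the Chernoff bounds with $N=sK+1$ and $L=CK$. Since $K\log K/n\to0$, with probability tending to one,

$$\tfrac12EG^2\le\|G\|_n^2\le8EG^2\quad\text{for all such }G.$$

With (A.6), this yields $\|g_j\|_*\le C\|G\|_n$. For $g_j\in\mathcal S_j$, the sample mean of $g_j^\circ$ is $-\int g_j$, so $|\int g_j|\le\|g_j^\circ\|_n\le C\|g_j\|_*$. Hence

$$\|g_j\|_2\le C\|g_j\|_*\qquad(g_j\in\mathcal S_j,\ j\le s), \tag{A.7}$$

and (A.1) follows.

*Proof of (A.2).* Apply the upper Chernoff bound to the splines in $X_j$, with $N=K+1$, $L=CK$, and $t=\max(8,C)\gamma_n^2$. The failure probabilities, summed over $j\le p$, total at most $(K+1)\exp(-n/K)\to0$. Empirical centering does not increase $\|\cdot\|_n$. Therefore $\|Z_jg_j\|_n\le\|g_j^\circ\|_n\le C_0\gamma_n\|g_j\|_*$.

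*Proof of (A.3).* For $j\le p_1$, let $f_j^*$ be a nonrandom spline within $CK^{-d}$ of $f_{0j}$. For $j>p_1$, let $f_j^*=f_{0j}$. Centering these functions empirically gives an element $m^0\in M$. Up to a constant vector,

$$Y=Zm^0+\delta+\epsilon,\qquad \delta_i=\sum_{j\le p_1}(f_{0j}-f_j^*)(X_{ij})=O(K^{-d}). \tag{A.8}$$

Let $\Pi_j$ be the orthogonal projection onto $Z_j\mathcal S_j$, and put $\Gamma_j=\Pi_j(I-\Pi)$. Both $\Pi$ and $\Pi_j$ annihilate constants, so $\Pi_je=\Gamma_j(\delta+\epsilon)$. The matrix $\Gamma_j$ depends only on the covariates. Its rank is at most $K$ and its operator norm is at most one.

We use Gaussian linearization, as in Hsu, Kakade and Zhang (2012). Let $\zeta\sim N(0,I_n)$ be independent of the data. Conditionally on the covariates, (C2) gives

$$E\exp\frac{|\Gamma_j\epsilon|^2}{4\alpha^2}=E\exp\frac{\zeta^T\Gamma_j\epsilon}{\sqrt2\,\alpha}\le E\exp\frac{|\Gamma_j^T\zeta|^2}4\le2^{K/2}.$$

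By Markov's inequality and a union bound,

$$P\Big(\max_j|\Gamma_j\epsilon|^2>4\alpha^2(K+\log p)\Big)\le2^{K/2}\exp(-K)\to0.$$

Thus $\max_j\|\Pi_je\|_n\le C_0r_n$ with probability tending to one. The Cauchy–Schwarz inequality gives (A.3). ∎

### A.4. Proof of Theorem 2

Let $\tilde f\in M$ be the unpenalized fit, so that $Z\tilde f=\Pi Y$. Put $\Delta=\sum_{j\le s}\|\hat f_j-\tilde f_j\|_2$. By Theorem 1 we may assume $\hat f\in M$. Then (A.1) and $Q(\hat f)\le Q(\tilde f)$ give

$$\frac{\Delta^2}{2C_0^2}\le\frac12\|Z(\hat f-\tilde f)\|_n^2\le R(\tilde f)-R(\hat f)\le2\rho\Delta.$$

Therefore

$$\Delta\le4C_0^2\rho. \tag{A.9}$$

By (A.8), $Z(\tilde f-m^0)=\Pi(\delta+\epsilon)$. Since $E\|\Pi\epsilon\|_n^2\le\sigma^2sK/n$, (A.1) yields

$$\sum_{j\le s}\|\tilde f_j-m_j^0\|_2=O_p\big(\sqrt{K/n}+K^{-d}\big).$$

Finally, $\|m_j^0-f_{0j}\|_2=O_p(K^{-d}+n^{-1/2})$, because $Ef_{0j}(X_j)=0$. The triangle inequality completes the proof. ∎

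### A.5. Proof of Theorem 3

Let $\tilde\beta$ be the vector of slopes of $\tilde f_j$, $p_1<j\le s$. By (A.9), $|\hat\beta-\tilde\beta|=O_p(\rho)$. It suffices to show that $\sqrt n(\tilde\beta-\beta_0)\to N(0,\sigma^2\Xi^{-1})$. We use the usual partial regression argument for series estimators; compare Li (2000).

Let $W$ and $H$ be the matrices whose rows are the sample values of $X^{(2)}$ and $h$, and put $V=W-H$. Let $P$ be the orthogonal projection onto the sample values of the additive splines in $X_1,\ldots,X_{p_1}$, constants included. Write

$$\tilde W=(I-P)W=V+F,\qquad F=(I-P)H-PV.$$

Spline approximation gives $|(I-P)H|=O(\sqrt nK^{-d})$.

Let $\Phi$ be the design matrix of a basis of these additive splines that is orthonormal under the law of $X$. The rows of $V$ are bounded, and they are orthogonal to that basis in expectation. Hence $E|\Phi^TV|^2=O(nK)$. By Section A.3, $\Phi^T\Phi\succeq(n/2)I$ with probability tending to one, so $|PV|^2=O_p(K)$. It follows that

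$$|F|=O_p(\sqrt K+\sqrt nK^{-d})=o_p(\sqrt n),\qquad \tilde W^T\tilde W/n\to\Xi\ \text{ in probability}.$$

The normal equations and (A.8) give

$$\tilde W^T\tilde W(\tilde\beta-\beta_0)=V^T\epsilon+F^T\epsilon+V^T\delta+F^T\delta.$$

The last three terms are $o_p(\sqrt n)$:

- Conditioning on the covariates gives $F^T\epsilon=O_p(|F|)$.
- The term $V^T\delta$ is a sum of independent vectors of size $O(K^{-d})$. They have mean zero by the definition of $h$, so the sum is $O_p(\sqrt nK^{-d})$.
- We have $|F^T\delta|=O_p(\sqrt nK^{1/2-d}+nK^{-2d})$. This is $o_p(\sqrt n)$ because $d>1/2$ and $\sqrt nK^{-2d}\to0$.

By the central limit theorem, $V^T\epsilon/\sqrt n\to N(0,\sigma^2\Xi)$, and the result follows. ∎

## References

Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley, New York.

de Boor, C. (2001). *A Practical Guide to Splines*. Revised edition. Springer, New York.

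Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348-1360.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **17**, no. 52.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* **38**, 2282-2313.

Huang, J., Wei, F. and Ma, S. (2012). Semiparametric regression pursuit. *Statist. Sinica* **22**, 1403-1426.

Lee, J. D., Sun, Y. and Taylor, J. E. (2015). On model selection consistency of regularized M-estimators. *Electron. J. Statist.* **9**, 608-642.

Li, Q. (2000). Efficient estimation of additive partially linear models. *Internat. Econom. Rev.* **41**, 1073-1092.

Li, X., Wang, L. and Nettleton, D. (2019). Sparse model identification and learning for ultra-high-dimensional additive partially linear models. *J. Multivariate Anal.* **173**, 204-228.

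Lian, H. (2010). Flexible shrinkage estimation in high-dimensional varying coefficient models. arXiv:1008.2271.

Lian, H. (2011). Semiparametric Bayesian information criterion for model selection in ultra-high dimensional additive models. arXiv:1107.4861.

Lian, H., Liang, H. and Ruppert, D. (2015). Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. *Statist. Sinica* **25**, 591-607.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13**, 689-705.

Tropp, J. A. (2004). Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inform. Theory* **50**, 2231-2242.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183-2202.

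Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.* **106**, 1099-1112.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* **7**, 2541-2563.
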